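\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{A Radius-Margin Bound on the Accuracy\\ of the Leave-One-Out Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperparameters of a support vector machine (SVM) are commonly chosen by minimizing the leave-one-out error or a bound on it. The usual justification, near unbiasedness, says nothing about the sample at hand. We determine, up to logarithmic factors, how far the leave-one-out estimator can be from the risk of the trained machine. Let $m$ be the sample size and $K$ the squared ratio of diameter to margin. For the bi-class hard margin SVM, every distribution and every Lipschitz loss of the clipped margin, the distance is of order at most $\sqrt{K}\ln m/m$, whereas margin bounds give $K/m$. As a consequence, leave-one-out cross-validation of the $2$-norm SVM with fixed $C$ converges at rate $\ln m/\sqrt m$, uniformly over distributions. We prove that the dependence on $K$, on the confidence level and on the Lipschitz constant is optimal. The bound extends to the one-versus-all scheme with rejection, but it is false for multi-class SVMs: with three categories, the distance can be of order $K/(m\ln m)$.

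\medskip\noindent
{\bf Keywords:} SVMs, M-SVMs, model selection, leave-one-out error, radius-margin bound, stability.
\end{abstract}

\section{Introduction}

The performance of a support vector machine (SVM) \cite{BGV} depends on its kernel and on its soft margin parameter $C$, and a standard criterion for choosing them is the leave-one-out error. Much work has gone into bounding this error from a single training. Examples are the radius-margin bound \cite{Vap}, the span bound \cite{VC,CVBM} and, in the multi-class case, the bound of Monfrini and Guermeur \cite{MG}. This programme presumes that the leave-one-out error is close to the risk of the machine actually trained. The theorem of Luntz and Brailovsky \cite{LB} only compares expectations.

What is known for a single sample is much weaker. Let $m$ be the sample size, $\D$ the diameter of the data, $\gamma$ the margin, and $K=\D^2/\gamma^2$. Margin bounds show that both quantities are at most of order $K/m$, up to a logarithm \cite{GKL} which Hanneke and Kontorovich \cite{HK} recently removed for the machine without bias. They do not show that one quantity approximates the other, and they are void when $K\ge m$. Uniform stability \cite{BE,FV} does compare them, but the stability parameter of a soft margin SVM is of order $C\D^2$, so that $C$ must tend to $0$. Rahnama Rad, Zhou and Maleki \cite{RZM} treat a fixed penalty, for smooth losses and centered descriptions whose covariance has operator norm $O(1/m)$. Campi and Garatti \cite{CG} obtain two-sided bounds from the number of support vectors. These concern the probability of violating the margin constraint, which can be close to $1$ when the error is small.

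In this report, we show that the accuracy of the leave-one-out estimator is governed by $\sqrt K$ rather than $K$. For the bi-class hard margin SVM and any Lipschitz loss of the clipped margin, we prove, without assumption on the distribution other than separability of the sample, that
$$
\E\left[\frac{(\text{leave-one-out estimate}-\text{risk})^2}{1+K}\right]
=O\left(\frac{\ln^2m}{m^2}\right).
$$
Here $K$ involves the observed margin. This yields a two-sided confidence interval which is informative for $K$ almost as large as $m^2$. It also turns Vapnik's radius-margin bound, with its leading constant, into a guaranteed risk, and gives an oracle inequality for the $2$-norm SVM. The main tool is a local form of the radius-margin bound: the effect of new training examples on unseen data is controlled by the \emph{increase} of $K$. We then prove a matching lower bound. Finally, we show that the theorem fails for the multi-class SVMs (M-SVMs) of Lee, Lin and Wahba \cite{LLW} and of Weston and Watkins \cite{WW}.

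Section~\ref{sec:svm} fixes the setting. Section~\ref{sec:stab} establishes the stability of the hard margin machine. Section~\ref{sec:main} contains the main theorem and its consequences for model selection. Section~\ref{sec:lower} proves its optimality, and Section~\ref{sec:multi} deals with the multi-class case. Section~\ref{sec:ccl} lists the questions left open.

\section{Bi-Class SVMs}
\label{sec:svm}

\subsection{Learning problem and training algorithm}

Let $\kappa$ be a measurable positive semidefinite kernel on $\mathcal X$, with feature map $\Phi$. Let $\D>0$ be an upper bound on the diameter of $\Phi(\mathcal X)$; for a Gaussian kernel, one can take $\D=\sqrt2$. A pair $h=(w,b)$ defines the function $h(x)=\ps{w,\Phi(x)}+b$. Its \emph{margin} on an example $z=(x,y)\in\mathcal X\times\{-1,1\}$ is $yh(x)$.

A \emph{sample} is a nonempty finite family $S=(z_i)$ of examples. We write $S^{-i}$ for $S$ without its $i$-th term, and $S+z$ for $S$ with $z$ appended. The letter $c$ denotes a positive absolute constant which may change from one occurrence to the next.

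\begin{problem}[Hard margin SVM]\label{pb:hm}
$$
\min_{w,b}\ \tfrac12\|w\|^2\qquad\text{s.t.}\qquad y_ih(x_i)\ge1\quad\text{for all }i.
$$
\end{problem}

The sample is \emph{separable} if this problem is feasible. Its solution is then denoted by $h_S=(w_S,b_S)$. It is unique if both labels occur. If only the label $y$ occurs, we take $h_S=(0,y)$. Set
$$
K(S)=\D^2\|w_S\|^2,\qquad \omega(S)=(1+K(S))^{-1/2},\qquad \xi_S(z)=(1-yh_S(x))_+ .
$$
Thus $K(S)=\D^2/\gamma^2$, where $\gamma=1/\|w_S\|$ is the geometrical margin. These quantities are Borel functions of the labels and kernel values.

Let $P$ be the distribution of the examples. An \emph{$m$-sample} consists of $m$ independent draws from $P$. We assume that $m\ge4$ and that an $m$-sample is almost surely separable. No lower bound on its margin is assumed.

\begin{definition}[Risks and leave-one-out statistics]
A loss $\phi:\R\to\R$ is \emph{admissible} if it is $1$-Lipschitz and constant on each of $(-\infty,-1]$ and $[1,\infty)$. Set
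$$
R_\phi(h)=\int\phi(yh(x))\,dP,\qquad
\LL_\phi(S)=\sum_{i=1}^m\phi\big(y_ih_{S^{-i}}(x_i)\big).
$$
The probability of error is $R(h)=P(yh(x)\le0)$. The number of indices $i$ such that $y_ih_{S^{-i}}(x_i)<t$ is denoted by $\LL_m(t)$.
\end{definition}

\subsection{Machines trained on nested samples}

Rescaling the kernel changes neither the outputs nor $K(S)$. We therefore assume $\D=1$ until the end of the proof of Theorem~\ref{th:main}.

For each separable sample, fix a vector $\alpha\ge0$ of Lagrange multipliers of Problem~\ref{pb:hm}. The Kuhn-Tucker conditions say that $\alpha_i>0$ implies $y_ih_S(x_i)=1$, and that
\begin{equation}\label{eq:kkt}
\ps{w_S,v}=\sum_i\alpha_iy_ig(x_i)\qquad\text{for every pair }g=(v,b).
\end{equation}
In particular, $\sum_i\alpha_i=K(S)$ and $\sum_i\alpha_iy_i=0$. Hence each label occurring in $S$ is carried by an example of margin exactly $1$. Since the oscillation of $h_S$ is at most $\|w_S\|$, we get $\|h_S\|_\infty\le1+\sqrt{K(S)}$, and so
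\begin{equation}\label{eq:P1}
0\le\xi_S\le3/\omega(S).
\end{equation}

\begin{lemma}[Nested samples]\label{lem:nested}
Let $S\subset S'$ be separable. Let $\alpha$ be the multipliers of $S$, and set $g=h_{S'}-h_S$, $v=w_{S'}-w_S$ and $\Delta=K(S')-K(S)$. Then:
\begin{enumerate}
\item[(i)] $\|g\|_\infty\le\|v\|$;
\item[(ii)] $\Delta=\|v\|^2+2\sum_i\alpha_i|g(x_i)|$;
\item[(iii)] if $S'=S+z$ and $z$ has multiplier $\alpha'_z$ in $S'$, then $\xi_S(z)\le\alpha'_z$ and $\Delta\le2\alpha'_z\xi_S(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $y_ig(x_i)\ge0$ at the examples of $S$ where $h_S$ has margin $1$. With (\ref{eq:kkt}), this gives $\ps{w_S,v}=\sum_i\alpha_i|g(x_i)|$, hence (ii).

If both labels occur in $S$, the same observation shows that $g$ takes a nonnegative and a nonpositive value. If only $y$ occurs, $g$ vanishes at an example of $S'$ with label $y$ where $h_{S'}$ has margin $1$. The oscillation of $g$ being at most $\|v\|$, (i) follows.

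For (iii), Equation~\ref{eq:kkt} for $S'$ gives
$\ps{w_{S'},v}=\sum_i\alpha'_i(1-y_ih_S(x_i))\le\alpha'_z\xi_S(z)$.
It remains to note that $\xi_S(z)^2\le\|g\|_\infty^2\le\|v\|^2\le\ps{w_{S'},v}$ and $\Delta\le2\ps{w_{S'},v}$.
\end{proof}

The first inequality of (iii) is a form of Vapnik's key lemma \cite{Vap}. Summing it gives the radius-margin bound: there are at most $K(S)$ leave-one-out errors. The second one will be used in the form
\begin{equation}\label{eq:P2}
0\le K(S)-K(S^{-i})\le2\alpha_i\,\xi_{S^{-i}}(z_i),\qquad \omega(S)^2\sum_i\alpha_i\le1 .
\end{equation}

\section{Stability of the Hard Margin SVM}
\label{sec:stab}

Lemma~\ref{lem:nested} allows every prediction to move by $\sqrt\Delta$. Raginsky and Recht \cite{RR} give related deterministic inequalities. We show that, on unseen data, the hinge loss moves by only about $\sqrt{\Delta/m}$ in quadratic mean.

\subsection{Metric entropy of the set of solutions}

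Fix examples $T=(z_0,\dots,z_N)$ with $N\ge2$, not necessarily separable. Set $\|g\|_T=\max_i|g(x_i)|$; diameters and nets refer to this seminorm. Subsamples of $T$ are identified with their index sets. Let $\mathcal G(\rho)$ be the set of pairs $g=(v,b)$ such that $\|v\|\le\rho$ and $\|g\|_T\le\rho$.

We use the dual Sudakov inequality (\cite{PT}; see also Section~3.3 of \cite{LT}). For any seminorm $|\cdot|$ on a Euclidean space, the unit ball can be covered by $\exp(c(\E|G|/\eps)^2)$ balls of radius $\eps$ for $|\cdot|$, where $G$ is a standard Gaussian vector. Now $g(x_i)$ is the dot product of $(v,g(x_0))$ with $(\Phi(x_i)-\Phi(x_0),1)$, a vector of norm at most $\sqrt2$. Working in the span of the latter vectors, we have $\E|G|\le c\sqrt{\ln N}$. Therefore, for all $\rho,\eps>0$,
\begin{equation}\label{eq:sud}
\mathcal G(\rho)\text{ splits into at most }\exp\big(c(\rho/\eps)^2\ln N\big)\text{ sets of diameter at most }\eps .
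\end{equation}
For solutions of Problem~\ref{pb:hm}, the square can be removed.

\begin{lemma}[Entropy of the solutions]\label{lem:entropy}
Let $A$ and $I_0\ne\emptyset$ be disjoint subsets of $\{0,\dots,N\}$, and let $a,\eps>0$. Let $\mathcal F(A,I_0,a)$ be the set of the $h_I$ such that $I$ is separable, $I\setminus A=I_0$, and the multipliers of $I$ satisfy $\sum_{i\in I\cap A}\alpha_i\le a$. This set splits into at most $\exp(c(a/\eps)\ln N)$ sets of diameter at most $\eps$.
\end{lemma}

\begin{proof}
Let $I$ and $I'$ be two such index sets. By (\ref{eq:kkt}),
$$
\|w_I-w_{I'}\|^2=\sum_{i\in I}\alpha_i\big(1-y_ih_{I'}(x_i)\big)+\sum_{i\in I'}\alpha'_i\big(1-y_ih_I(x_i)\big).
$$
(An averaged form of this identity is central in \cite{HK}.) The terms with $i\in I_0$ are nonpositive. Each other term is at most its multiplier times $\|h_I-h_{I'}\|_T$. Thus
\begin{equation}\label{eq:interp}
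\|w_I-w_{I'}\|^2\le2a\,\|h_I-h_{I'}\|_T .
\end{equation}
Taking $I'=I_0$ and using Lemma~\ref{lem:nested}(i), we get $\|h_I-h_{I_0}\|_T\le2a$. So $\mathcal F(A,I_0,a)$ has diameter at most $4a$.

By (\ref{eq:interp}), a subset of diameter at most $\theta\le4a$ lies in a translate of $\mathcal G(2\sqrt{a\theta})$. By (\ref{eq:sud}), it splits into at most $\exp(c(a/\theta)\ln N)$ sets of diameter at most $\theta/2$. Apply this successively for $\theta=4a,2a,a,\dots$, as long as $\theta>\eps$. The values of $1/\theta$ sum to at most $2/\eps$.
\end{proof}

\subsection{Local key lemma}

Part (a) of the next lemma is a classical margin bound. Part (b) is its local counterpart.

\begin{lemma}[Local key lemma]\label{lem:key}
Let $\eps>0$ and $\delta\in(0,1)$. Let $I$ contain $0$, and each of $1,\dots,N$ independently with probability $1/2$. Let $S=(z_i)_{i\in I}$. With probability at least $1-\delta$, either $S$ is not separable, or the following hold for every separable $S'\supset S$:
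\begin{align*}
\text{(a)}&&\#\{i\notin I:\xi_S(z_i)>\eps\}&\le c\,\frac{1+K(S)}{\eps^2}\ln\frac N\delta,\\
\text{(b)}&&\#\{i\notin I:|\xi_{S'}(z_i)-\xi_S(z_i)|>\eps\}&\le c\,\frac{K(S')-K(S)}{\eps^2}\ln\frac N\delta .
\end{align*}
\end{lemma}

\begin{proof}
We start with (b). For each integer $k\ge1$, fix an $\eps/4$-net $\mathcal N_k$ of $\mathcal G(\eps\sqrt k)$ with at most $\exp(ck\ln N)$ elements. For $\hat g\in\mathcal N_k$, let
$$
A=\{i\ge1:|\hat g(x_i)|>3\eps/4\}.
$$
Given $I\setminus A$, which contains $0$, Lemma~\ref{lem:entropy} provides an $\eps/4$-net of $\mathcal F(A,I\setminus A,k\eps)$ with at most $\exp(ck\ln N)$ elements. For $\hat h$ in this second net, let
$$
\Gamma=\big\{i\in A:\ \min\big(y_i\hat h(x_i),\,y_i(\hat h+\hat g)(x_i)\big)<1-\eps/2\big\}.
$$
Conditionally on $I\setminus A$, these are fixed subsets of $A$, and each is disjoint from $I$ with probability $2^{-|\Gamma|}$. Take $t=c\ln(N/\delta)$ with $c$ large enough. The probability that some triple $(k,\hat g,\hat h)$ satisfies $|\Gamma|>tk$ and $\Gamma\cap I=\emptyset$ is at most
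$$
\sum_{k\ge1}\exp(ck\ln N)\,2^{-tk}\le\sum_{k\ge1}(\delta/4)^k\le\delta/2 .
$$

Suppose that there is no such triple, and let $g$ and $\Delta$ be as in Lemma~\ref{lem:nested}. That lemma gives $\|g\|_\infty\le\|v\|\le\sqrt\Delta$. If $\Delta\le\eps^2$, the count in (b) is zero. Otherwise, let $k=\lceil\Delta/\eps^2\rceil\le2\Delta/\eps^2$ and choose $\hat g\in\mathcal N_k$ within $\eps/4$ of $g$. We have $|g(x_i)|\ge\eps/2$ on $A$, so Lemma~\ref{lem:nested}(ii) yields
$$
\sum_{i\in I\cap A}\alpha_i\le\Delta/\eps\le k\eps .
$$
Hence some $\hat h$ of the second net is within $\eps/4$ of $h_S$, and $\hat h+\hat g$ is within $\eps/2$ of $h_{S'}$. Both machines have margins at least $1$ on $S$, so $\Gamma\cap I=\emptyset$ and $|\Gamma|\le tk$. On the other hand, if $i$ is counted in (b), then $|g(x_i)|>\eps$ and one of the two machines has margin less than $1-\eps$ on $z_i$. Thus $i\in\Gamma$, which proves (b).

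For (a), apply the same union bound to the sets $\{i\ge1:y_i\hat g(x_i)<1-\eps/2\}$ with $\hat g\in\mathcal N_k$. If $9(1+K(S))\le\eps^2$, the count is zero by (\ref{eq:P1}). Otherwise, $h_S\in\mathcal G(\eps\sqrt k)$ for $k=\lceil9(1+K(S))/\eps^2\rceil$. The set associated with an $\eps/4$-approximation of $h_S$ avoids $I$ and contains all the indices counted.
\end{proof}

\subsection{Stability in quadratic mean}

\begin{proposition}\label{prop:stab}
Let $2\le n<m$ and $B\ge1$. Let $S$ be an $n$-sample, let $Z$ and $Z'$ be two further independent examples, and let $S'=S+Z$. Define
$$
e_B=\omega(S')\min\big(B,|\xi_{S'}(Z')-\xi_S(Z')|\big)+\big(\omega(S)-\omega(S')\big)\min\big(B,\xi_S(Z')\big).
$$
Then
\begin{align}
\E\big[\omega(S)^2\min(B,\xi_S(Z'))^2\big]&\le c\ln^2(nB)/n,\label{eq:s1}\\
\E\big[e_B^2\,\ind{\xi_S(Z)\le B}\big]&\le cB\ln^2(nB)/n^2.\label{eq:s2}
\end{align}
\end{proposition}

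\begin{proof}
Let $(X,H)$ stand for either of the pairs
$$
\big(\xi_S(Z'),\ 1+K(S)\big),\qquad\big(|\xi_{S'}(Z')-\xi_S(Z')|,\ K(S')-K(S)\big).
$$
Apply Lemma~\ref{lem:key} to a $2n$-sample $T$ independent of $Z$, with $N=2n-1$ and $\delta=1/(2n^3B^2)$. Condition on $|I|=n$, an event of probability at least $1/(2n)$. The examples indexed by $I$ and by its complement are then two independent $n$-samples, and the lemma fails with probability at most $(nB)^{-2}$. Averaging over the second sample, we get, for every function $W$ of $(S,Z)$ with values in $[0,1]$,
$$
\E\big[W\ind{X>\eps}\big]\le\frac{c\ln(nB)}{n\eps^2}\,\E[WH]+\frac1{(nB)^2}.
$$
Since $\min(B,X)^2\le n^{-2}+\int_{1/n}^B2\eps\,\ind{X>\eps}\,d\eps$, it follows that
\begin{equation}\label{eq:W}
\E\big[W\min(B,X)^2\big]\le\frac{c\ln^2(nB)}{n}\,\E[WH]+\frac2{n^2}.
\end{equation}
The first pair, with $W=\omega(S)^2$, gives (\ref{eq:s1}).

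Now let $\theta=\omega(S')^2(K(S')-K(S))\ind{\xi_S(Z)\le B}\in[0,1]$. Applying (\ref{eq:P2}) to $S'$ and using exchangeability, we obtain $\E\theta\le2B/(n+1)$. Moreover,
$$
\big(\omega(S)-\omega(S')\big)^2\ind{\xi_S(Z)\le B}\le\big(\omega(S)^2-\omega(S')^2\big)\ind{\xi_S(Z)\le B}=\omega(S)^2\theta .
$$
Use (\ref{eq:W}) for the second pair with $W=\omega(S')^2\ind{\xi_S(Z)\le B}$, and for the first pair with $W=\omega(S)^2\theta$. In both cases $WH=\theta$. This bounds the two terms of $e_B$ and proves (\ref{eq:s2}).
\end{proof}

\section{Radius-Margin Bound on the Deviation of the Leave-One-Out Estimator}
\label{sec:main}

The classical way to pass from stability to the accuracy of the leave-one-out estimator is the second moment computation of Rogers, Devroye and Wagner \cite{RW,DW}. It does not apply directly, because (\ref{eq:s2}) deteriorates with the hinge loss of the added example, which is unbounded. We therefore compare consecutive dyadic scales of that loss.

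\subsection{Centering at each scale}

Fix an admissible loss $\phi$. For $t\ge0$ and $j\ge1$, let
$$
f_0(t)=\tfrac12\big(\phi(1-t)-\phi(-1)\big),\qquad
\chi_j(t)=\min\big(1,(2-2^{-j}t)_+\big),\qquad f_j=\chi_j^2 .
$$
For $j\ge0$, set $B_j=2^{j+3}$. Then $f_j=f_j\chi_{j+1}$ and $|f_j|\le f_{j+1}\le\chi_{j+1}\le1$. The functions $f_j$ and $\chi_{j+1}$ are $16/B_j$-Lipschitz and vanish on $[B_j/2,\infty)$.

For a measurable function $\xi\ge0$ of the example, define
$$
\pi_j[\xi]=\frac{\int f_j\circ\xi\,dP}{\int f_{j+1}\circ\xi\,dP}\in[-1,1],\qquad
\psi_j[\xi]=f_j\circ\xi-\pi_j[\xi]\;f_{j+1}\circ\xi,
$$
with the convention $0/0=0$. The function $\psi_j[\xi]$ has mean zero, is bounded by $2$, and vanishes where $\xi\ge B_j/2$. In the next lemma, norms and dot products are those of $L^2(P)$.

\begin{lemma}[Stability of the centering]\label{lem:ratio}
Let $\xi,\xi'\ge0$ and $d=(16/B_j)\,\|\min(B_j,|\xi-\xi'|)\|$. Then
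$$
\big|\pi_j[\xi]-\pi_j[\xi']\big|\;\|\chi_{j+1}\circ\xi\|\le6d,\qquad
\|\psi_j[\xi]-\psi_j[\xi']\|\le9d .
$$
In particular, $\|\psi_j[\xi]\|\le(c/B_j)\|\min(B_j,\xi)\|$.
\end{lemma}

\begin{proof}
Write $u=f_j\circ\xi$, $\chi=\chi_{j+1}\circ\xi$ and $\pi=\pi_j[\xi]$, and use primes for $\xi'$. We have $\|u-u'\|\le d$, $\|\chi-\chi'\|\le d$ and $\ps{u-\pi\chi,\chi}=\ps{u'-\pi'\chi',\chi'}=0$. Hence
$$
(\pi-\pi')\|\chi\|^2=\ps{u-u'-\pi'(\chi-\chi'),\chi}+\ps{u'-\pi'\chi',\chi-\chi'} .
$$
The right-hand side is at most $2d\|\chi\|+2d(\|\chi\|+d)$ in absolute value. This gives the first claim if $d<\|\chi\|$. Otherwise, it follows from $|\pi-\pi'|\le2$. The second claim follows from
$$
\psi_j[\xi]-\psi_j[\xi']=(u-u')-\pi'(\chi^2-\chi'^2)-(\pi-\pi')\chi^2 .
$$
The last one is the case $\xi'=0$, since $\psi_j[0]=0$.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Accuracy of the leave-one-out estimator]\label{th:main}
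Let $m\ge4$ and let $S$ be an almost surely separable $m$-sample from an arbitrary distribution. For every admissible loss $\phi$, the hard margin SVM satisfies
$$
\E\left[\frac{\big(\LL_\phi(S)-mR_\phi(h_S)\big)^2}{1+K(S)}\right]\le c\ln^2m .
$$
\end{theorem}

\begin{proof}
Let $S=(Z_1,\dots,Z_m)$. Write $\xi_i=\xi_{S^{-i}}(Z_i)$, $\omega=\omega(S)$ and $\omega_i=\omega(S^{-i})$. For any separable sample $S'$, abbreviate $\pi_j[\xi_{S'}]$ to $\pi_j(S')$ and $\psi_j[\xi_{S'}](z)$ to $\psi_j(S',z)$. Set
$$
G_j=\sum_if_j(\xi_i),\qquad M_j=m\int f_j\circ\xi_S\,dP,
$$
so that $\LL_\phi(S)-mR_\phi(h_S)=2(G_0-M_0)$.

\smallskip\noindent\emph{Step 1: decomposition over the scales.}
Define $U_j$ and $V_j\ge0$ by
$$
U_j=\sum_i\psi_j(S^{-i},Z_i),\qquad
V_j^2=M_{j+1}\sum_if_{j+1}(\xi_i)\big(\pi_j(S^{-i})-\pi_j(S)\big)^2 .
$$
Since $M_j=\pi_j(S)M_{j+1}$, we have
$$
G_j-M_j=\pi_j(S)(G_{j+1}-M_{j+1})+U_j+\sum_if_{j+1}(\xi_i)\big(\pi_j(S^{-i})-\pi_j(S)\big).
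$$
If $G_{j+1}\le2M_{j+1}$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:rec}
|G_j-M_j|\le|G_{j+1}-M_{j+1}|+|U_j|+\sqrt2\,V_j .
\end{equation}
By (\ref{eq:P1}), $G_j=M_j=m$ for large $j$. Let $j_0$ be the largest $j\ge1$ such that $G_j>2M_j$, and let $j_0=0$ if there is none. Then (\ref{eq:rec}) holds for all $j\ge j_0$. If $j_0\ge1$, the inequality $|f_0|\le f_{j_0}$ gives
$|G_0-M_0|\le G_{j_0}+M_{j_0}\le3(G_{j_0}-M_{j_0})$.
In all cases,
\begin{equation}\label{eq:dec}
|G_0-M_0|\le3\sum_{j\ge0}\big(|U_j|+\sqrt2\,V_j\big).
\end{equation}

\noindent\emph{Step 2: normalization.}
Let $\tilde U_j=\sum_i\omega_i\psi_j(S^{-i},Z_i)$. By (\ref{eq:P2}),
$$
0\le\omega_i-\omega\le\omega_i(1-\omega^2/\omega_i^2)\le2\omega_i\omega^2\alpha_i\xi_i .
$$
The value $\psi_j(S^{-i},Z_i)$ is zero if $\xi_i\ge2^{j+2}$. It is also zero if $2^j>3/\omega_i$, for then $f_j$ and $f_{j+1}$ equal $1$ on the range of $\xi_{S^{-i}}$. Hence $\sum_j\xi_i|\psi_j(S^{-i},Z_i)|\le48/\omega_i$, and
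\begin{equation}\label{eq:norm}
\sum_j|\omega U_j-\tilde U_j|\le96\,\omega^2\sum_i\alpha_i\le96 .
\end{equation}

In the next two steps, $j$ is fixed, $B=B_j$ and $\beta=\ln^2(mB)/B$.

\smallskip\noindent\emph{Step 3: $\E[\omega^2V_j^2]\le c\beta$.}
Since $M_{j+1}=m\int(\chi_{j+1}\circ\xi_S)^2dP$, Lemma~\ref{lem:ratio} gives
$$
V_j^2\le\frac{cm}{B^2}\sum_i\ind{\xi_i\le B}\int\min\big(B,|\xi_S-\xi_{S^{-i}}|\big)^2dP .
$$
The claim follows from (\ref{eq:s2}) with $n=m-1$.

\smallskip\noindent\emph{Step 4: $\E[\tilde U_j^2]\le c\beta$.}
By Lemma~\ref{lem:ratio} and (\ref{eq:s1}), the $m$ diagonal terms contribute at most $c\ln^2(mB)/B^2$. For the others, let $\Psi(S',z)=\omega(S')\psi_j(S',z)$, $S_0=(Z_3,\dots,Z_m)$, and
$$
A_1=\Psi(S_0+Z_2,Z_1)-\Psi(S_0,Z_1),\qquad A_2=\Psi(S_0+Z_1,Z_2)-\Psi(S_0,Z_2).
$$
As $\Psi$ has mean zero in its second argument, every off-diagonal term has expectation $\E[A_1A_2]$. It suffices to show that $\E|A_1A_2|\le c\beta/m^2$. Let $a_1=\xi_{S_0}(Z_1)$ and $a_2=\xi_{S_0}(Z_2)$. We use Proposition~\ref{prop:stab} with $(S_0,Z_2,Z_1)$ in place of $(S,Z,Z')$.

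By symmetry, the event $\max(a_1,a_2)\le B$ contributes at most $\E[A_1^2\ind{a_2\le B}]$. Write
\begin{align*}
A_1={}&\omega(S_0+Z_2)\big(\psi_j(S_0+Z_2,Z_1)-\psi_j(S_0,Z_1)\big)\\
&-\big(\omega(S_0)-\omega(S_0+Z_2)\big)\psi_j(S_0,Z_1).
\end{align*}
Lemma~\ref{lem:ratio} gives $\E[A_1^2\mid S_0,Z_2]\le cB^{-2}\,\E[e_B^2\mid S_0,Z_2]$. By (\ref{eq:s2}), this contribution is at most $c\beta/m^2$.

On the complementary event we may assume, at the cost of a factor $2$, that $a_1\ge a_2$. Then $a_1\in(B'/2,B']$ for some $B'=2^lB$ with $l\ge1$, and $\Psi(S_0,Z_1)=0$. Thus $A_1\ne0$ requires $\xi_{S_0+Z_2}(Z_1)\le B/2\le B'/4$. In that case, both minima in the definition of $e_{B'}$ are at least $B'/4$, so $e_{B'}\ge\omega(S_0)B'/4$. Consequently,
$$
|A_1A_2|\le16\,\omega(S_0)^2\le256\,(e_{B'}/B')^2\,\ind{a_2\le B'} .
$$
By (\ref{eq:s2}), this event contributes at most
$cm^{-2}\sum_{l\ge1}\ln^2(2^lmB)/(2^lB)\le c\beta/m^2$.

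\smallskip
Combining (\ref{eq:dec}), (\ref{eq:norm}) and Steps 3 and 4 by Minkowski's inequality, we obtain
$$
\E\big[\omega^2(G_0-M_0)^2\big]^{1/2}\le c+c\sum_{j\ge0}2^{-j/2}\ln(2^{j+3}m)\le c\ln m .
$$
This proves the theorem.
\end{proof}

\subsection{Guaranteed risks and model selection}

\begin{corollary}[Confidence interval for the probability of error]\label{cor:ci}
Under the hypotheses of Theorem~\ref{th:main}, let $\eps\in(0,1]$, $\delta\in(0,1)$ and $r=c\ln m\,\sqrt{(1+K(S))/\delta}$. With probability at least $1-\delta$,
$$
\LL_m(-\eps)-r/\eps\ \le\ mR(h_S)\ \le\ \LL_m(\eps)+r/\eps
$$
and
\begin{equation}\label{eq:rm}
mR(h_S)\ \le\ \sum_{i=1}^m\min(1,\D^2\alpha_i)+r\ \le\ K(S)+r .
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} and Markov's inequality to the three admissible losses $\min(\eps,(-t)_+)$, $\min(\eps,(\eps-t)_+)$ and $\min(1,(1-t)_+)$. For the third one, use Lemma~\ref{lem:nested}(iii), which reads $\xi_{S^{-i}}(z_i)\le\D^2\alpha_i$ for general $\D$.
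\end{proof}

For fixed $\delta$ and $K(S)\gg\ln^2m$, the right-hand side of (\ref{eq:rm}) is $(1+o(1))K(S)$. In comparison, the bound of \cite{HK} is $648(K+\ln(1/\delta))$, for the machine without bias and with $K$ defined from the empirical radius. That bound is one-sided and does not involve the leave-one-out error, but it has a better dependence on $\delta$.

The $2$-norm SVM minimizes $\frac12\|w\|^2+C\sum_i(1-y_ih(x_i))_+^2$, with the same convention as above when only one label occurs. It requires no separability assumption.

\begin{corollary}[$2$-norm SVM]\label{cor:2norm}
For every distribution, every $C>0$ and every admissible $\phi$, the $2$-norm SVM $h$ trained on an $m$-sample $S$ satisfies
$$
\E\Big[\big(\tfrac1m\LL_\phi(S)-R_\phi(h)\big)^2\Big]\le c\,(1+C\D^2)\,\frac{\ln^2m}{m}.
$$
Let $h_1,\dots,h_p$ be the machines obtained with fixed pairs $(\kappa_l,C_l)$, of diameters $\D_l$, and let $\hat l$ minimize their leave-one-out statistics $\LL_\phi$. Then
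$$
\E\Big[R_\phi(h_{\hat l})-\min_lR_\phi(h_l)\Big]\le\frac{c\ln m}{\sqrt m}\Big(\sum_{l=1}^p(1+C_l\D_l^2)\Big)^{1/2}.
$$
\end{corollary}

\begin{proof}
Attach to each example an independent tag $t$, uniform on $[0,1]$, and use the kernel $\kappa(x,x')+\frac1{2C}\ind{t=t'}$. The tags are almost surely distinct, so the sample is separable. By the usual change of kernel (Chapter~7 of \cite{SC}), the hard margin machine has the same outputs as the $2$-norm SVM on examples with a new tag.

The squared diameter is at most $\D^2+1/C$. Fitting the labels with the tags alone shows that the squared norm of the solution is at most $2Cm$. Hence $K(S)\le2(1+C\D^2)m$, and Theorem~\ref{th:main} gives the first claim. For the second, the excess risk is at most twice the largest of the $p$ deviations, hence at most twice their Euclidean norm.
\end{proof}

The estimator is thus consistent, uniformly over distributions and kernels, whenever $C\D^2=o(m/\ln^2m)$.

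\begin{remark}
The rate of Corollary~\ref{cor:2norm} is false for the $1$-norm SVM, by the classical example of the majority vote \cite{KR}. Let $\mathcal X$ be a single point, let the labels be equiprobable and $m$ even, and let $\phi(t)=\max(-1,\min(1,t))$. Then $R_\phi=0$. With probability of order $m^{-1/2}$, the labels are tied and $\LL_\phi=-m$. The mean squared deviation is therefore at least of order $m^{-1/2}$.
\end{remark}

\section{Optimality of the Bound}
\label{sec:lower}

We construct distributions for which the machine computes the syndrome of its own training set with respect to a linear code. Codes were used in a similar spirit by Aden-Ali et al.\ \cite{ACSZ} to design a one-inclusion graph algorithm with a heavy-tailed risk. Here the algorithm is given, and the code has to be built into the data.

\subsection{Realizing a quadratic program by a machine}
\label{sec:embed}

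In view of Section~\ref{sec:multi}, we treat three machines at once, with $Q\in\{2,3\}$ categories. Each selects an affine map $h$ with values in a Euclidean space $V$ of dimension $Q-1$. It minimizes the squared Frobenius norm of the linear part of $h$, subject to $\lambda_{y_i,k}(h(x_i))\ge1$ for all $i$ and $k\ne y_i$.
\begin{itemize}
\item For the bi-class SVM, $V=\R$ and $\lambda_{y,-y}(v)=yv$.
\item For the M-SVM of Lee, Lin and Wahba, $V=\{v\in\R^3:v_1+v_2+v_3=0\}$ and $\lambda_{y,k}(v)=-2v_k$.
\item For the M-SVM of Weston and Watkins, $V$ is the same and $\lambda_{y,k}(v)=v_y-v_k$.
\end{itemize}
For each $y$, the forms $\lambda_{y,k}$ are coordinates on $V$. Let $\zeta_y$ be the point where they all equal $1$. In the three cases, the $\zeta_y$ are the vertices of a regular simplex centered at $0$, and $\sum_k\lambda_{y,k}$ is a fixed positive multiple of $\ps{\zeta_y,\cdot}$. Fix the label $y_0$, equal to $1$ if $Q=2$ and to $3$ if $Q=3$, and write $\lambda_k=\lambda_{y_0,k}$.

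\begin{definition}[Tests and anchors]
A \emph{test} is a map $F(W)=v+\sum_ja_jW_j$ from $V^N$ to $V$, with $v\in V$ and $a\in\R^N$. Its \emph{size} is $\|v\|+\|a\|$. We say that $W$ \emph{passes $F$ up to $\eta$} if $\lambda_k(F(W))\ge1-\eta$ for all $k$. Given $\rho\in(0,1]$, we work in $V\times\R^N$ with the linear kernel. The example associated with $F$ is $((\rho v,a),y_0)$. The \emph{anchors} are the $Q$ examples $((\rho\zeta_y,0),y)$.
\end{definition}

\begin{lemma}[Embedding]\label{lem:embed}
Consider finitely many tests of size at most $s$, all passed up to $0$ by $W^*$. Suppose that, for all $\eta\ge0$, every $W$ passing them up to $\eta$ satisfies
\begin{equation}\label{eq:sharp}
\ps{W^*,W-W^*}\ge-\Lambda\eta .
\end{equation}
If $\rho^{-2}\ge c(1+s)\Lambda$, for a suitable absolute constant $c$, then the machine trained on the anchors and the associated examples has the unique solution $h^*(\rho v,a)=v+\sum_ja_jW_j^*$. Its squared norm is $(Q-1)\rho^{-2}+\|W^*\|^2$.
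\end{lemma}

\begin{proof}
The map $h^*$ is feasible. Write any feasible map as
$$
h(\rho v,a)=v+Av+b+\sum_ja_jW_j .
$$
The anchors impose $\sigma_{y,k}:=\lambda_{y,k}(A\zeta_y+b)\ge0$. Since $\sum_y\zeta_y=0$ and $\sum_y\zeta_y\zeta_y^T$ is a multiple of the identity of $V$, the sum of the $\sigma_{y,k}$ is a positive multiple of $\operatorname{tr}A$. The linear map $(A,b)\mapsto\sigma$ is injective. Hence $\|A\|+\|b\|\le c\operatorname{tr}A$, and $W$ passes the tests up to $c(1+s)\operatorname{tr}A$.

The squared norm of $h$ exceeds that of $h^*$ by
$$
\big(2\rho^{-2}\operatorname{tr}A+2\ps{W^*,W-W^*}\big)+\rho^{-2}\|A\|^2+\|W-W^*\|^2 .
$$
The first term is nonnegative by (\ref{eq:sharp}). The excess is thus positive unless $A=0$ and $W=W^*$, in which case $b=0$.
\end{proof}

\subsection{Computing parities}

The next lemma combines the standard linear description of a parity constraint \cite{Jer} with one extra variable, which pushes to $0$ every input that is not forced to $1$.

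\begin{lemma}[Parity circuit]\label{lem:circuit}
Let $n\ge2$, $\theta\ge0$, and let $J_1,\dots,J_d$ be nonempty subsets of $\{1,\dots,n\}$. Set $\Lambda=n(d\ln n+\theta)$. There exist a space $\R^N$, whose coordinates include inputs $u_1,\dots,u_n$ and outputs $o_1,\dots,o_d$, a family $\Sigma$ of at most $cnd$ affine functions on it, including the functions $1-u_i$, and points $u^I$, $I\subset\{1,\dots,n\}$, such that:
\begin{enumerate}
\item[(i)] $u_i^I=\ind{i\in I}$, $o_l^I=|I\cap J_l|\bmod2$, and $\|u^I\|^2\le c\Lambda$;
\item[(ii)] $|\ell(0)|\le2$, $\|\nabla\ell\|\le2$ and $0\le\ell(u^I)\le2$ for all $\ell\in\Sigma$;
\item[(iii)] if $\eta\ge0$, $\ell(u)\ge-\eta$ for all $\ell\in\Sigma$, and $u_i\ge1-\eta$ for all $i\in I$, then there is $\mathcal E\ge0$ with
$$
(-1)^{o_l^I}(o_l-o_l^I)\le\mathcal E\quad(1\le l\le d),\qquad
\ps{u^I,u-u^I}\ge\theta\mathcal E-c\Lambda\eta .
$$
\end{enumerate}
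\end{lemma}

\begin{proof}
For each $l$, take a binary tree of depth at most $\lceil\log_2n\rceil$ whose leaves are the inputs indexed by $J_l$. Its root is $o_l$. Each internal node is a new coordinate $g$. If its children are $g'$ and $g''$, put in $\Sigma$ the functions
$$
g'+g''-g,\qquad g-g'+g'',\qquad g+g'-g'',\qquad2-g-g'-g'' .
$$
Let $\mu=1+d\lceil\log_2n\rceil$ and $\Pi=\sqrt{n(\mu+\theta)}$. Add a last coordinate $p$, and the functions
$$
u_i,\qquad1-u_i\quad(1\le i\le n),\qquad\frac p\Pi-1-\frac1n\sum_iu_i .
$$
In $u^I$, each node takes the parity of the inputs below it, and $p^I=\Pi(1+|I|/n)$. Properties (i) and (ii) are immediate.

For (iii), define the error of a node or input $g$ by $e(g)=(-1)^{g^I}(g-g^I)$, and let $\mathcal E=\sum_i(e(u_i)_++\eta)$. For each of the four possible values of the children of $g$ in $u^I$, one of the four functions above gives
$e(g)\le e(g')+e(g'')+\eta$.
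Thus $e(g)$ is at most the sum of $e(u_i)_++\eta$ over the leaves below $g$. This proves the bound on the outputs. Each input lies below at most $\mu$ nodes, itself included. So the coordinates other than $p$ contribute at least $-\mu\mathcal E$ to $\ps{u^I,u-u^I}$.

For $i\notin I$, we have $u_i-u_i^I=e(u_i)\ge-\eta$. For $i\in I$, we have $u_i-u_i^I=-e(u_i)\ge-\eta$. In both cases $u_i-u_i^I\ge e(u_i)_+-2\eta$, whence $p-p^I\ge\Pi(\mathcal E/n-4\eta)$. As $\Pi\le p^I\le2\Pi$, the coordinate $p$ contributes at least $(\mu+\theta)\mathcal E-8\Pi^2\eta$.
\end{proof}

Our distributions have the following form. There are $n\le m$ \emph{optional} examples, each of probability $1/(8m)$. The remaining mass is shared equally by $M\le m/(18\ln m)$ \emph{permanent} examples. Let $I$ be the set of the optional examples drawn. Call an $m$-sample \emph{regular} if $|I|\le n/2$ and every permanent example is drawn at least twice. The first condition fails with probability at most $1/4$, by Markov's inequality. Splitting the sample into two halves shows that the second fails with probability at most $2Me^{-m/(6M)}\le1/4$. Hence
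\begin{equation}\label{eq:reg}
\text{an $m$-sample is regular with probability at least }1/2 .
\end{equation}

\subsection{Bi-class lower bound}

\begin{theorem}[Bi-class lower bound]\label{th:lower}
There is an absolute constant $c_0$ with the following property. Let $m\ge4$, $K>0$, $\eps\in(0,1/2]$ and $\delta\in(0,1/4]$. Let $n\ge2$ be an integer such that
$$
c_0\,n\ln^2m\le\min\Big(\frac1\eps\sqrt{\frac K\delta},\ K,\ m\Big).
$$
There is a distribution with finite separable support in a Euclidean space, for which every sample satisfies $K(S)\le K$, and such that, with probability at least $\delta$,
$$
\LL_m(\eps)=0\qquad\text{and}\qquad P\big(yh_S(x)\le-\eps\big)\ge\frac n{16m}.
$$
\end{theorem}

\begin{proof}
Let $d\ge1$ be the largest integer such that $2^d\le\min(n,1/(2\delta))$. Choose nonzero vectors $s_1,\dots,s_n$ of $\mathbb F_2^d$, each nonzero vector being used at least once and at most $q=\lceil n/(2^d-1)\rceil\le6+12n\delta$ times. Apply Lemma~\ref{lem:circuit} with $J_l=\{i:(s_i)_l=1\}$ and $\theta=4\eps^2qd$. Then $o^I=\sum_{i\in I}s_i$, and
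$$
\Lambda\le c\,(n\ln^2m+\eps^2\delta n^2\ln m).
$$

Let $s^*\in\mathbb F_2^d$, to be chosen below. Add variables $t_1,\dots,t_n$. Let $H_i(o)$ be the sum over $l$ of $o_l$ if $(s^*+s_i)_l=0$, and of $1-o_l$ otherwise. The permanent examples are the anchors and those associated with the tests $1+\ell$, where $\ell$ ranges over $\Sigma$ and the functions
$$
2\eps-t_i,\qquad\tfrac1d\big(t_i-2\eps+2\eps H_i(o)\big)\qquad(1\le i\le n).
$$
The $i$-th optional example is associated with the test
$$
F_i=1+(1-\eps)(u_i-1)+t_i-2\eps .
$$
All the sizes, and therefore the diameter $\D$ of the support, are bounded by an absolute constant.

Given $I$, set $t_i^I=2\eps$ if $i\in I$ or $o^I=s^*+s_i$, and $t_i^I=0$ otherwise. The point $(u^I,t^I)$ passes the permanent tests and the $F_i$, $i\in I$. Suppose that $(u,t)$ passes them up to $\eta$. For $i\in I$, the inequalities $F_i\ge1-\eta$, $t_i\le2\eps+\eta$ and $u_i\le1+\eta$ give
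$$
u_i\ge1-4\eta,\qquad t_i\ge2\eps-2\eta .
$$
Lemma~\ref{lem:circuit}(iii) thus applies with $4\eta$, and provides $\mathcal E$. There are at most $q$ indices such that $o^I=s^*+s_i$. For them, $H_i(o)\le d\mathcal E$, so $t_i\ge2\eps-2\eps d\mathcal E-d\eta$. It follows that
$$
\ps{t^I,t-t^I}\ge-\theta\mathcal E-2nd\eta .
$$
Hence (\ref{eq:sharp}) holds with $c\Lambda$ in place of $\Lambda$. Take for $\rho^{-2}$ a large enough constant multiple of $\Lambda$. By Lemma~\ref{lem:embed}, the machine trained on the permanent examples and those of $I$ has margin $F_i(u^I,t^I)$ on the $i$-th optional example. For $i\notin I$, this margin is $\eps$ if $o^I=s^*+s_i$, and $-\eps$ otherwise.

The case $I=\{1,\dots,n\}$ shows that the support is separable and that $K(S)\le c\Lambda$ for every sample. For $c_0$ large enough, $c\Lambda\le K$ and $M\le cnd\le m/(18\ln m)$.

The law of the indices drawn does not depend on $s^*$. By (\ref{eq:reg}), we can choose $s^*$ so that, with probability at least $2^{-d-1}\ge\delta$, the sample is regular and $o^I=s^*$. On this event, all the absent optional examples have margin $-\eps$, and their total mass is at least $n/(16m)$. Deleting a repeated example does not change the machine, so its leave-one-out margin is at least $1$. Deleting the only copy of the $i$-th optional example changes the outputs to $s^*+s_i$, so its leave-one-out margin is $\eps$.
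\end{proof}

Up to logarithmic factors, the first term of the minimum matches Corollary~\ref{cor:ci}, the second matches the classical margin bounds, and the third matches $R\le1$. In particular, the order $\sqrt K$ is exact up to $K=m^2$. Moreover, neither the threshold $\eps$ nor the polynomial dependence on $1/\delta$ can be removed from the confidence interval.

\section{The Multi-Class Case}
\label{sec:multi}

\subsection{One-versus-all decomposition}

With $Q$ categories, let $h_S^{(k)}$ be the bi-class hard margin SVM for the labels $y^{(k)}$, equal to $1$ if $y=k$ and to $-1$ otherwise. Let $K_k(S)$ be its radius-margin quantity. Define the margin of the decomposition as $\min_ky^{(k)}h_S^{(k)}(x)$. It is positive exactly when the example is correctly classified by the rule which rejects unless one output is positive and all the others are negative. Define $R_\phi$ and $\LL_\phi$ from this margin.

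\begin{theorem}[One-versus-all]\label{th:ova}
If the $m$-sample is almost surely separable for each of the $Q$ dichotomies, then for every admissible $\phi$,
$$
\E\left[\frac{(\LL_\phi-mR_\phi)^2}{Q+\sum_kK_k(S)}\right]\le c\ln^2(Qm).
$$
\end{theorem}

\begin{proof}
The proofs of Proposition~\ref{prop:stab} and Theorem~\ref{th:main} use the machine only through its symmetry in the examples, Inequalities~\ref{eq:P1} and~\ref{eq:P2}, and Lemma~\ref{lem:key}. Set $\xi_S=\max_k\xi_S^{(k)}$, $1+K=\sum_k(1+K_k)$ and $\alpha_i=\sum_k\alpha_i^{(k)}$. The two inequalities remain true. An index counted in Lemma~\ref{lem:key} for $\xi_S$ is counted for one of the $\xi_S^{(k)}$. By a union bound over the machines, that lemma holds with $\ln(QN/\delta)$ in place of $\ln(N/\delta)$.
\end{proof}

\subsection{M-SVMs}

In an M-SVM, an example carries several constraints. The constraint responsible for an error on an absent example may be inactive when that example is present, so that the multipliers do not record it. This is enough to destroy the square root. For an M-SVM, let $K(S)=\D^2\sum_k\|w_k\|^2$, and define the margin as $h_y(x)-\max_{k\ne y}h_k(x)$. For $Q=3$, the radius-margin bound of \cite{MG} is at most a constant multiple of $K(S)$.

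\begin{theorem}[Multi-class lower bound]\label{th:multi}
Consider the three-category hard margin M-SVM of Lee, Lin and Wahba, or that of Weston and Watkins. There is an absolute constant $c_0$ with the following property. Let $m\ge4$, and let $n\ge2$ be an integer such that $c_0\,n\ln m\le\min(K,m)$. There is a distribution with finite separable support in a Euclidean space, for which every sample satisfies $K(S)\le K$, and such that, with probability at least $1/4$:
\begin{itemize}
\item all the leave-one-out margins are at least $1/2$;
\item the machine has margin at most $-1/2$ on a set of probability at least $n/(16m)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:embed}. Write $[s,t]$ for the vector of $V$ with $\lambda_1=s$ and $\lambda_2=t$. Let $\nu$ be the vector orthogonal to $\ker\lambda_1$ such that $\lambda_1(\nu)=1$. Then $\nu=[1,\beta]$, with $\beta=-1/2$ for the first machine and $\beta=1/2$ for the second. Let $\nu'=[1,0]$. For all $v\in V$,
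\begin{equation}\label{eq:nu}
\ps{\nu,v}=\|\nu\|^2\lambda_1(v),\qquad
\ps{\nu',v}=\|\nu'\|^2\lambda_1(v)+\ps{\nu',[0,1]}\lambda_2(v).
\end{equation}

Apply Lemma~\ref{lem:circuit} with $d=1$, $J_1=\{1,\dots,n\}$ and $\theta=\|\nu'\|^2/\|\nu\|^2$, so that $\Lambda\le cn\ln n$. Let $\mathcal J$ index the inputs and the output $o$. Take a variable $W_j\in V$ for each coordinate of the circuit, and a second one $W_j'$ for each $j\in\mathcal J$. Given $I$, the target point $W^*$ is defined by $W_j=u_j^I\nu$ and $W_j'=u_j^I\nu'$. The combination $Y_j=(W_j-W_j')/\beta$ has target value $[0,u_j^I]$.

The permanent examples are the anchors and those associated with the tests
$$
[1+\ell(0),3]+\sum_j(\nabla\ell)_jW_j\qquad(\ell\in\Sigma),
$$
$$
[1,3]\pm(W_j'-W_j),\qquad[3,1]\pm W_j'\qquad(j\in\mathcal J).
$$
The target passes them, since Lemma~\ref{lem:circuit}(ii) gives $\ell(u^I)\ge0$ and $|\beta\ps{\nabla\ell,u^I}|\le2$. For $s^*\in\{0,1\}$, the $i$-th optional test is
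$$
F_i=[\tfrac12,\,2s^*-1]+\tfrac12W_i'+2Y_i+2(1-2s^*)Y_o .
$$
Its value at the target is
\begin{equation}\label{eq:val}
\big[\tfrac12(1+u_i^I),\ -1+2u_i^I+2\,\ind{o^I\ne s^*}\big],
\end{equation}
so it is passed when $i\in I$. All the sizes are bounded by an absolute constant.

Suppose that a point passes the permanent tests and the $F_i$, $i\in I$, up to $\eta$. Set $u_j=\lambda_1(W_j)$. Then $\ell(u)\ge-\eta$ for $\ell\in\Sigma$. For $j\in\mathcal J$, we have $|\lambda_1(W_j')-u_j|\le\eta$ and $|\lambda_2(W_j')|\le\eta$, hence $|\lambda_1(Y_j)|\le2\eta$. The first coordinate of $F_i$ then gives $u_i\ge1-19\eta$ for $i\in I$. So Lemma~\ref{lem:circuit}(iii) applies with $19\eta$. By (\ref{eq:nu}), the left-hand side of (\ref{eq:sharp}) is at least
\begin{multline*}
\|\nu\|^2\ps{u^I,u-u^I}+\|\nu'\|^2\sum_{j\in\mathcal J}u_j^I(u_j-u_j^I)-cn\eta\\
\ge\|\nu\|^2\theta\mathcal E-\|\nu'\|^2\mathcal E-c\Lambda\eta=-c\Lambda\eta .
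\end{multline*}
Lemma~\ref{lem:embed} thus applies with $\rho^{-2}$ a constant multiple of $\Lambda$, and the output of the machine on the $i$-th optional example is (\ref{eq:val}). As in Theorem~\ref{th:lower}, for $c_0$ large enough, $K(S)\le c\Lambda\le K$ and $M\le cn\le m/(18\ln m)$.

By (\ref{eq:reg}), we can choose $s^*$ so that, with probability at least $1/4$, the sample is regular and $o^I=s^*$. On this event, the output on each absent optional example is $[\frac12,-1]$. The leave-one-out output on an optional example drawn once is $[\frac12,1]$. Repeated examples satisfy their constraints when one copy is left out, and have margin at least $1$.

The margin of the output $[s,t]$ for the label $3$ is $\min(s+t/2,\,t+s/2)$ for the first machine, and $\min(s,t)$ for the second. The two outputs above thus have margins $-3/4$ and $1$ in the first case, and $-1$ and $1/2$ in the second.
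\end{proof}

For $K=m$, a three-category M-SVM can therefore have a flawless leave-one-out record and a probability of error of order $1/\ln m$. In the same situation, Corollary~\ref{cor:ci} bounds the error of a bi-class SVM by $O(\ln m/\sqrt m)$ at any fixed confidence level.

\begin{remark}
Theorem~\ref{th:multi} also holds, for $C$ large enough, for the $\text{M-SVM}^2$ of \cite{MG}, that is, the machine of Lee, Lin and Wahba with $1/(2C)$ added to the diagonal of the Gram matrix. Its norm is at most that of the hard margin solution, so the contribution of the added features to the outputs vanishes as $C\to\infty$. When the anchors are present, its bias stays bounded. On the samples used above, every limit point is therefore the unique hard margin solution. There are finitely many such samples, and the margins $-3/4$ and $1$ leave room for the approximation.
\end{remark}

\section{Conclusions and Future Work}
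\label{sec:ccl}

We have determined, up to logarithmic factors, the worst-case accuracy of leave-one-out cross-validation for the bi-class hard margin SVM. It is of order $\D/(\gamma m)$, well below the radius-margin bound $\D^2/(\gamma^2m)$. This gives a distribution-free justification of leave-one-out model selection for the $2$-norm SVM. For the M-SVMs, no such gain is possible in general.

Three questions remain. The first is the exact power of the logarithm in Theorems~\ref{th:main} and~\ref{th:lower}. The second is whether Inequality~\ref{eq:rm}, which Theorem~\ref{th:lower} does not constrain, holds with a logarithmic dependence on $1/\delta$. The third is whether the leave-one-out estimator of the $\text{M-SVM}^2$ is uniformly consistent when $C\D^2$ stays bounded.

\end{document}
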